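\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\title{\LARGE \bf Error Bounds for Closed-Loop Kernel-Based Identification:\\ The Worst-Case Cost of Unknown Hyperparameters Is Bounded\\ with One Input and Linear in the Model Order with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for kernel-based system identification with unknown hyperparameters can be formed by scaling a worst-case posterior standard deviation. This paper determines how large the scaling factor must be when the data may be collected under arbitrary feedback. The impulse response has length $n$ and is drawn from a diagonal, tuned/correlated, or stable spline prior. The noise is white Gaussian with known variance, and the hyperparameters are only known to lie in a compact rectangle. With one input, a factor independent of $n$, the data length, and the feedback law suffices. It tends to the Gaussian quantile as the posterior contracts, provided that $n$ exceeds a constant times the logarithm of the input energy. With $n_u\geq2$ inputs, the optimal worst-case factor at any confidence level above one half is asymptotic to $\frac n2\sqrt{n_u\ln(\rho_2/\rho_1)}$, where $[\rho_1,\rho_2]$ is the range of decay rates. The lower bound applies to every estimator, because feedback can concentrate the posterior on a line while revealing almost nothing about which of two kernels is correct.
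\end{abstract}

\section{Introduction}
The kernel-based method models an impulse response as a Gaussian process with a stable kernel \cite{PD,COL}. It delivers error bounds together with the estimate. If the kernel is correct, these bounds remain exact when the data are collected in closed loop, and when they are evaluated for a control input designed from the same data. Both properties matter in control.

However, the hyperparameters of the kernel are unknown in practice. Yin and Smith \cite{YS} showed by simulation that substituting estimates for them can make the bounds unreliable. Building on \cite{CLH}, they proposed to maximize the posterior standard deviation over a set of plausible hyperparameters and to multiply it by a factor $\bar\mu$. The factor that they prove sufficient grows with the norm of the fitted output. Their simulations use the Gaussian quantile instead, and they list the improvement of $\bar\mu$ as an open direction. The underlying question is whether unknown hyperparameters can be paid for with a moderate factor, without losing the two properties above.

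Existing results do not answer this question. The bounds in \cite{BUH,FST} allow for kernel misspecification of a known size. The asymptotic theory of hyperparameter estimation in \cite{JMLC} concerns open-loop data and a fixed model order. Estimated hyperparameters are also studied in the white noise model \cite{HS} and for one Bayesian optimization algorithm \cite{Wang}. Under general feedback, the standard tool is the self-normalized inequality \cite{APS}, whose factor grows as the square root of the information gain. This growth cannot be avoided in general \cite{Lat,HSL}, and adaptive designs can severely bias a posterior computed from a wrong prior \cite{HB}. These negative results do not use the regressors of a dynamical system. They also leave open whether learning the prior from the data would repair the bounds.

In this work, we answer the question for the standard stable kernels, and the answer depends on the number of inputs. As in \cite{YS}, the system is drawn from a Gaussian prior of the correct structure and the noise variance is known. We assume a known compact rectangle of hyperparameters and require coverage at each of its points, so no hyperprior is used. With one input, a constant factor works under every feedback law. If the model is long enough, the factor tends to the Gaussian quantile as the posterior contracts. This justifies the choice made in the simulations of \cite{YS}, for a hyperparameter set constructed here. With two or more inputs, no estimator admits a bounded factor over all feedback laws. The optimal factor grows linearly in the model order, and we find its leading constant.

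Three earlier ideas enter the proofs. The experiment behind the lower bound realizes a needle decomposition \cite{LS,EKZ} by means of input signals. It is related to the fact that a self-tuning regulator may identify a plant only up to a scalar \cite{BKW}. The matching estimator uses Leamer's ellipsoid of posterior means \cite{Lea}. The single-input result reduces an arbitrary experiment to an interpolation problem, in the spirit of the extremal Blaschke products of \cite{FM}.

\textit{Notation.} We write $\norm{x}_P=(x^\top Px)^{1/2}$, and $\norm{\cdot}$ for the Euclidean or operator norm. Unit vectors are denoted by $\mathbf e_l$, and $\Pi_L$ keeps the lags $l<L$ of a sequence. A sequence $f$ is identified with $f(z)=\sum_lf_lz^l$. Its root mean square on $|z|=t$ is $\norm{f}_{(t)}$, so $\norm f_{(1)}=\norm f$. The $1-\delta/2$ quantile of $\mathcal N(0,1)$ is $\mu_\delta$. The letter $C$ denotes positive constants that may change between occurrences. They depend only on the quantities $\HH,\kappa,n_u,\delta'$ introduced below, and never on $n$, the experiment, or the true hyperparameters.

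\section{The Kernel-Based Method under Feedback}

\subsection{Problem Statement}
Consider the system
\begin{equation}
y_t=\sum_{j=1}^{n_u}\sum_{l=0}^{n-1}g_{j,l}\,u_{j,t-l}+v_t,\quad t=1,\dots,N,
\end{equation}
which starts at rest. In matrix form, $y=\Phi g+v$ with $g\in\mathbb R^{n_un}$. The noise is i.i.d.\ zero-mean Gaussian and independent of $g$. Its variance is known, and is set to one by rescaling the signals.

An \emph{experiment} consists of a length $N$ and measurable rules that determine $u_t$ from $y_1,\dots,y_{t-1}$ and an independent random seed. The seed is counted as part of the data. This covers open-loop inputs as well as nonlinear and adaptive controllers. No excitation condition is imposed.

\subsection{The Kernel-Based Method}
For a prior $g\sim\mathcal N(0,K)$ with $K\succ0$, let $b=\Phi^\top y$ and
\begin{gather*}
\Sigma_K=(\Phi^\top\Phi+K^{-1})^{-1},\qquad \hat g_K=\Sigma_Kb,\\
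\Psi_K=I+\Phi K\Phi^\top.
\end{gather*}
In every experiment, the density of $y$ given $g$ and the seed is $(2\pi)^{-N/2}\exp(-\norm{y-\Phi g}^2/2)$. The posterior is therefore $\mathcal N(\hat g_K,\Sigma_K)$, and the marginal density of $y$ is
\[
p_K=\det(2\pi\Psi_K)^{-1/2}\exp\left(-\tfrac12(y^\top y-b^\top\Sigma_Kb)\right),
\]
even though $\Phi$ depends on $y$. In particular, under the prior $K$,
\begin{equation}
\EE\,(p_{K'}/p_K)=1,\qquad \EE\,\norm{\hat g_K}^2_{K^{-1}}\leq n_un.
\label{eq:means}
\end{equation}
The following elementary identities compare two kernels.

\begin{lm}\label{lm:id}
For $K,K'\succ0$ and $h=\hat g_{K'}-\hat g_K$,
\begin{align}
h&=\Sigma_{K'}(K^{-1}-K'^{-1})\hat g_K,\label{eq:h}\\
b^\top(\Sigma_{K'}-\Sigma_K)b&=\norm h^2_{\Sigma_{K'}^{-1}}+\hat g_K^\top(K^{-1}-K'^{-1})\hat g_K\nonumber\\
&=2\ln\frac{p_{K'}}{p_K}+\ln\frac{\det\Psi_{K'}}{\det\Psi_K}.\label{eq:id}
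\end{align}
If $K\preceq K'$, then $\det\Psi_{K'}/\det\Psi_K\leq\det K'/\det K$.
\end{lm}
\begin{proof}
Equation \eqref{eq:h} is the resolvent identity. The cost $\mathcal J_K(q)=\norm{y-\Phi q}^2+\norm q^2_{K^{-1}}$ has minimum $y^\top y-b^\top\Sigma_Kb$. Adding and subtracting $\mathcal J_{K'}(\hat g_K)$ in $\mathcal J_K(\hat g_K)-\mathcal J_{K'}(\hat g_{K'})$ gives the first equality in \eqref{eq:id}. The second follows from the formula for $p_K$. The last claim follows from $\det\Psi_K=\det K/\det\Sigma_K$.
\end{proof}

\subsection{Kernel Design and the Scaling Factor}
The channels are independent and share the kernel
\begin{equation}
k_\eta(i,j)=c\,\rho^{i+j}r_\rho(i-j),\qquad r_\rho(0)=1.
\end{equation}
The hyperparameters $\eta=(c,\rho)$ lie in $\HH=[c_1,c_2]\times[\rho_1,\rho_2]$, where $0<c_1\leq c_2$ and $0<\rho_1<\rho_2<1$. The corners are $\eta_j=(c_j,\rho_j)$, $j=1,2$. With $R_\rho=[r_\rho(i-j)]_{0\leq i,j<n}$, we assume throughout that for some $\kappa\geq1$ and all $n$, $k$, and $\rho\in[\rho_1,\rho_2]$,
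\begin{equation}
\begin{gathered}
\kappa^{-1}I\preceq R_\rho\preceq\kappa I,\\
|r_\rho(k)|+|\partial_\rho r_\rho(k)|\leq\kappa e^{-|k|/\kappa}.
\end{gathered}
\label{eq:ass}
\end{equation}
The three kernels in \cite{YS} are of this form:
\begin{enumerate}
\item diagonal: $r_\rho(k)=0$ for $k\neq0$;
\item tuned/correlated: $r_\rho(k)=\rho^{|k|}$;
\item stable spline: $r_\rho(k)=(3\rho^{|k|/3}-\rho^{|k|})/2$.
\end{enumerate}
They satisfy \eqref{eq:ass} because their spectral densities are positive and jointly continuous in the frequency and in $\rho$. For the stable spline kernel, the density is the periodization of $3\tau/(\tau^2+\omega^2)-3\tau/(9\tau^2+\omega^2)>0$, where $e^{-3\tau}=\rho$.

We write $K(\eta)$, $\hat g(\eta)$, $\Sigma(\eta)$ for the corresponding quantities, and $\PP_\eta$ for the joint law of $g$ and the data. The envelope $\bar K=\kappa c_2\diag(\rho_2^{2l})$, repeated over the channels, satisfies
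\begin{equation}
K(\eta)\preceq\bar K\preceq\kappa^2K(\eta_2),\quad
\Sigma(\eta)\preceq\bar\Sigma\preceq\kappa^2\Sigma(\eta_2),
\label{eq:env}
\end{equation}
where $\bar\Sigma=\Sigma_{\bar K}$. Put $\bar g=\hat g_{\bar K}$. The worst-case posterior standard deviations are
\[
\sigma(\mathbf a)=\max_{\eta\in\HH}\norm{\mathbf a}_{\Sigma(\eta)},\qquad\sigma_i=\sigma(\mathbf e_i).
\]
Define the \emph{optimal scaling factor} $\mu^\star(n,n_u)$ as the infimum of all $\bar\mu$ such that every experiment admits an estimator $\tilde g$ with
\begin{equation}
\PP_\eta\left(|\tilde g_i-g_i|\leq\bar\mu\sigma_i\right)\geq1-\delta
\label{eq:goal}
\end{equation}
for all $\eta\in\HH$ and all coordinates $i$.

\section{Error Bounds with Unknown Hyperparameters under Feedback}

\subsection{Pitfalls with Several Inputs}
In open loop, a conservative kernel is enough. Given the inputs, $\bar g-g=\bar\Sigma(\Phi^\top v-\bar K^{-1}g)$ is zero-mean Gaussian with covariance at most $\bar\Sigma$. So \eqref{eq:goal} holds with $\bar\mu=\kappa\mu_\delta$ for any number of inputs.

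Feedback changes this. Two inputs can be chosen to cancel each other in any given model. If that model is the difference between the estimates under two kernels, then both kernels predict the same output. The data are informative about the system but hardly discriminate between the kernels. Let
\[
\ell_n=n_un^2\ln(\rho_2/\rho_1),
\]
which differs from $\ln\det K(\eta_2)-\ln\det K(\eta_1)$ by at most $Cn$.

\begin{thm}\label{thm:hide}
Let $n_u\geq2$ and $n\geq2$. There is an experiment with $N\leq Cn^6$ and the following properties.
\begin{enumerate}
\item The laws of the data under $\eta_1$ and $\eta_2$ have total variation distance at most $Cn^{-1/2}$.
\item Under either law, with probability at least $1-Cn^{-1/2}$, every coordinate satisfies
\begin{equation}
|\hat g_i(\eta_2)-\hat g_i(\eta_1)|\geq(\sqrt{\ell_n}-C\sqrt n)\,\sigma_i.
\label{eq:gap}
\end{equation}
\end{enumerate}
\end{thm}
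\begin{proof}
In this proof, $K_j$, $m_j$, $\Sigma_j$, $\Psi_j$, $p_j$ denote $K$, $\hat g_K$, $\Sigma_K$, $\Psi_K$, $p_K$ at $\eta_j$. Let $h=m_2-m_1$ and $\nu=n^{-3}$.

\emph{Probing signals.} Call $w\in\mathbb R^{n_un}$ generic if all its entries are nonzero and its channel polynomials $w_1(z)$ and $w_2(z)$ are coprime. Generic vectors form an open dense set. A \emph{round} with direction $w$ and amplitude $s$ is the following input. For $j=2,\dots,n_u$ in turn, feed the coefficients of $sw_j(z)$ to input $1$ and those of $-sw_1(z)$ to input $j$, followed by $n-1$ zeros. The system is at rest after each such burst. The outputs of the round are $s\mathcal Lg$ plus noise, where
\[
\mathcal Lg=\big(w_j(z)g_1(z)-w_1(z)g_j(z)\big)_{j=2,\dots,n_u}.
\]
If $\mathcal Lg=0$, then $w_1(z)$ divides $g_1(z)$ by coprimeness. The quotient is constant since $\deg w_1=n-1$. Hence $\ker\mathcal L=\mathbb Rw$.

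\emph{The feedback law.} Before each round, compute the current posteriors. From a fixed dense sequence of generic vectors, take the first $w$ with $\norm{w-h}_{\Sigma_2^{-1}}\leq\nu$. The predictive covariances of the round are $\Gamma_j=I+s^2\mathcal L\Sigma_j\mathcal L^\top$ and $\bar\Gamma=I+s^2\mathcal L\bar\Sigma\mathcal L^\top\succeq\Gamma_j$. The function
\[
\phi(s)=\sum_{j=1,2}\ln(\det\bar\Gamma/\det\Gamma_j)
\]
is continuous, and $\phi(0)=0$. If $\phi$ reaches $\nu$, run the round with the smallest such $s$ and continue. Otherwise, run a last round with a large amplitude specified below.

Each $\det\Psi_K$ is the product of the determinants of its predictive covariances. By Lemma~\ref{lm:id}, the values of $\phi$ thus sum to at most $\sum_j\ln(\det\bar K/\det K_j)\leq Cn^2$. There are at most $Cn^5$ rounds. Padding with zero inputs gives a fixed length $N\leq Cn^6$.

\emph{Indistinguishability.} Given the past, a round has law $\mathcal N(s\mathcal Lm_j,\Gamma_j)$ under $\eta_j$. The Kullback--Leibler divergence between these laws is
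\[
\tfrac12\norm{s\mathcal L(h-w)}^2_{\Gamma_2^{-1}}+\tfrac12\sum_i(\tau_i-1-\ln\tau_i),
\]
where $\tau_i$ are the eigenvalues of $\Gamma_2^{-1}\Gamma_1$. Since $s^2\mathcal L^\top\Gamma_2^{-1}\mathcal L\preceq\Sigma_2^{-1}$, the first term is at most $\nu^2/2$ for every $s$. For the second, normalize $\bar\Gamma=I$ by a congruence. Then $I-\Gamma_j\succeq0$ and $\sum_j\tr(I-\Gamma_j)\leq\phi(s)\leq\nu$. Hence $\tau_i\geq1-\nu$ and $\sum_i(\tau_i-1)^2\leq\nu^2/(1-\nu)^2$. As $\tau-1-\ln\tau\leq(\tau-1)^2$ for $\tau\geq1/2$, a round contributes at most $2\nu^2$. The total divergence is at most $C/n$ by the chain rule, and Pinsker's inequality proves 1).

\emph{The last round.} For $P\succ0$ and $s\to\infty$,
\[
(P+s^2\mathcal L^\top\mathcal L)^{-1}\to ww^\top/(w^\top Pw),
\]
and $\det(P+s^2\mathcal L^\top\mathcal L)$ is asymptotic to $w^\top Pw$ times a factor independent of $P$. Apply this with $P$ equal to each posterior precision before the last round. We have $K_2\preceq e^{Cn}K_1$, and no entry of $w$ is zero. So for all large $s$, the final covariances satisfy
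\begin{gather}
\ln(\det\Sigma_1/\det\Sigma_2)\geq-Cn,\label{eq:n1}\\
\bar\Sigma-\bar\Sigma\mathbf e_i\mathbf e_i^\top\bar\Sigma/\bar\Sigma_{i,i}\preceq n^{-2}K_1\quad\text{for all }i.\label{eq:n2}
\end{gather}
These conditions do not involve the outputs of the last round. Use the smallest positive integer $s$ that meets them.

\emph{Separation.} By 1), \eqref{eq:means}, and Markov's inequality, the event
\[
p_2\geq p_1/2,\qquad\norm{m_j}^2_{K_j^{-1}}\leq n^{3/2}\quad(j=1,2)
\]
has probability at least $1-Cn^{-1/2}$ under either law. We work on this event. By \eqref{eq:n1}, $\ln(\det\Psi_2/\det\Psi_1)\geq\ell_n-Cn$. Using \eqref{eq:id} and $K_1\preceq\kappa^2K_2$,
\[
\norm h^2_{\bar\Sigma^{-1}}\geq\norm h^2_{\Sigma_2^{-1}}-\norm h^2_{K_2^{-1}}\geq\ell_n-Cn^{3/2}.
\]
The vector
\[
q=\bar\Sigma^{-1}h=(K_1^{-1}-\bar K^{-1})m_1-(K_2^{-1}-\bar K^{-1})m_2
\]
has $\norm q^2_{K_1}\leq Cn^{3/2}$. Evaluating \eqref{eq:n2} at $q$ gives $\norm h^2_{\bar\Sigma^{-1}}-h_i^2/\bar\Sigma_{i,i}\leq C$. Since $\sigma_i^2\leq\bar\Sigma_{i,i}$, this proves \eqref{eq:gap}.
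\end{proof}

\begin{rmk}
The input energy is not restricted in Theorem~\ref{thm:hide}, but large amplitudes are not essential. Repeating a round $k$ times with amplitude $s/\sqrt k$ leaves the law of $(\Phi^\top\Phi,b)$ unchanged. After truncation at a sufficiently large $N$, statements 1) and 2) therefore hold under any amplitude limit, without the bound on $N$.
\end{rmk}

\subsection{Selecting the Set of Hyperparameters with One Input}
A single input cannot hide the hyperparameters in this way. The reason is that every single-input experiment is, up to constants, an exact observation of the transfer function at finitely many points. Let $\theta=\rho_2^{1/4}$. Let $\mathcal B_m$ be the set of products of exactly $m$ factors $B_a(z)=(z-a)/(1-\bar az)$ with $|a|\leq\theta^2$.

\begin{lm}\label{lm:B}
Let $T$ be a nilpotent matrix with $\norm T\leq\theta^4$, let $u$ be any vector, and define $Af=f(T)u$ for square-summable $f$. There are $m\geq0$ and $B\in\mathcal B_m$ such that $\norm{AB}\leq C$ and
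\begin{equation}
\norm{f/B}_{(t)}\leq C(\norm f+\norm{Af})
\label{eq:B}
\end{equation}
for all polynomials $f$ and all $t\in[\theta,1]$. The constant depends only on $\theta$.
\end{lm}
\begin{proof}
See Appendix~\ref{ap:B}.
\end{proof}

In the application, $T$ is a multiple of the delay matrix and $Af$ is a noise-free output. Multiples of $B$ are then poorly visible in the data, and every poorly visible response is almost divisible by $B$. As a consequence, one input cannot probe late lags without revealing the early ones, from which the hyperparameters can be estimated.

Measure the informativeness of the data by
\begin{equation}
M=\min\left\{n,\ 1+\lfloor\ln(\tr\bar K/\tr\bar\Sigma)\rfloor\right\}.
\end{equation}
Let $\gamma=\max\{3,12\ln(1/\rho_1)\}$. If $M\geq\gamma$, let $J$ be the largest power of two not exceeding $M/\gamma$, and define
\begin{gather}
Q_i(\eta)=\frac1J\sum_{l=iJ}^{(i+1)J-1}\frac{\bar g_l^2}{c\rho^{2l}},\nonumber\\
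\epsilon_J=\sqrt{\ln(e\min\{J,n/J\})/J},\nonumber\\
\hat\HH=\Big\{\eta\in\HH:\max_{i\in\{0,2\}}|Q_i(\eta)-1|\leq C_0\epsilon_J\Big\}.
\label{eq:set}
\end{gather}

\begin{thm}\label{thm:one}
Let $n_u=1$ and $\delta'\in(0,1)$. There are constants $M_0\geq\gamma$, $C_0$, $C_1$, $C_2$, depending only on $\HH,\kappa,\delta'$, such that for every $n$, every experiment, and every $\eta_0=(c_0,\rho_0)\in\HH$, the following hold with $\PP_{\eta_0}$-probability at least $1-\delta'$.
\begin{enumerate}
\item $\norm{\bar g-\hat g(\eta_0)}_{\bar\Sigma^{-1}}\leq C_1M$.
\item If $M\geq M_0$, then $\eta_0\in\hat\HH$, and every $\eta\in\hat\HH$ satisfies
\begin{gather*}
|c-c_0|+M|\rho-\rho_0|\leq C_1\sqrt{(\ln M)/M},\\
\norm{\hat g(\eta)-\hat g(\eta_0)}_{\Sigma(\eta)^{-1}}\leq\Delta,
\end{gather*}
where $\Delta=C_1(\ln M)^2/\sqrt M$ if $n\geq C_1M$, and $\Delta=C_2$ otherwise.
\end{enumerate}
\end{thm}
\begin{proof}
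See Appendix~\ref{ap:one}.
\end{proof}

\subsection{Stochastic Error Bounds}
Theorem~\ref{thm:one} yields a single-input bound for $\mathbf a^\top g$, where $\mathbf a$ may be any function of the data, such as a planned input sequence. If $M\geq M_0$ and $\hat\HH\neq\emptyset$, select any $\hat\eta\in\hat\HH$ measurably, for example by maximizing the marginal likelihood over $\hat\HH$, and report
\begin{equation}
|\mathbf a^\top(\hat g(\hat\eta)-g)|\leq(\mu_\delta+\Delta)\max_{\eta\in\hat\HH}\norm{\mathbf a}_{\Sigma(\eta)}.
\label{eq:b1}
\end{equation}
Otherwise, report
\begin{equation}
|\mathbf a^\top(\bar g-g)|\leq(\mu_\delta+\kappa C_1M_0)\,\sigma(\mathbf a).
\label{eq:b2}
\end{equation}
The reported bound holds with probability at least $(1-\delta)(1-\delta')$ for every $\eta_0\in\HH$. Indeed, the conclusions of Theorem~\ref{thm:one} involve only the data, and given the data, $\mathbf a^\top(g-\hat g(\eta_0))$ is $\mathcal N(0,\norm{\mathbf a}^2_{\Sigma(\eta_0)})$. The Cauchy--Schwarz inequality and \eqref{eq:env} then give the claim.

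\begin{rmk}
Since $\bar\Sigma\succeq\bar K/(1+\norm u^2\tr\bar K)$, we have $M\leq1+\ln(1+\norm u^2\tr\bar K)$. Suppose that $n$ is at least $C_1$ times this quantity, which is of order $\ln N$ for bounded inputs. Then the factor in \eqref{eq:b1} tends to $\mu_\delta$ whenever $\tr\bar\Sigma\to0$, whatever the feedback law.
\end{rmk}

The main result combines the two cases and shows that the experiment in Theorem~\ref{thm:hide} is asymptotically the worst one.

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1/2)$, the rectangle $\HH$, and a kernel satisfying \eqref{eq:ass}. Then
\[
\sup_n\mu^\star(n,1)<\infty,
\]
whereas for each fixed $n_u\geq2$,
\[
\lim_{n\to\infty}\frac{\mu^\star(n,n_u)}{n}=\frac12\sqrt{n_u\ln\frac{\rho_2}{\rho_1}}.
\]
The estimators that attain the upper bounds do not use the feedback law. Their bounds also hold for data-dependent functionals $\mathbf a^\top g$, with $\sigma(\mathbf a)$ in place of $\sigma_i$.
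\end{thm}
\begin{proof}
For $n_u=1$, use \eqref{eq:b1} and \eqref{eq:b2} with both error probabilities equal to $\delta/2$, and note that $\Delta$ is bounded.

\emph{Lower bound.} Take the experiment of Theorem~\ref{thm:hide}. Let $\mathcal I$ be any data-dependent interval that contains $g_i$ with probability at least $1-\delta$ under both $\eta_1$ and $\eta_2$. By Chebyshev's inequality, the event
\[
E_j=\{\operatorname{dist}(\hat g_i(\eta_j),\mathcal I)\leq\sqrt n\,\sigma_i\}
\]
has $\PP_{\eta_j}(E_j)\geq1-\delta-1/n$. It depends only on the data. Under either law, $E_1$, $E_2$, and \eqref{eq:gap} therefore hold together with probability at least $1-2\delta-Cn^{-1/2}$, which is positive for large $n$. On that event,
\begin{equation}
\operatorname{length}(\mathcal I)\geq(\sqrt{\ell_n}-C\sqrt n)\,\sigma_i.
\label{eq:len}
\end{equation}

\emph{Upper bound.} The kernels $K^-_\rho=\kappa^{-1}c_1\diag(\rho^{2l})$ increase with $\rho$ and satisfy $K_\rho^-\preceq K(c,\rho)\preceq CK^-_\rho$. Let $\Sigma^-_\rho$ be their posterior covariances. With probability at least $1-Cn^{-1/2}$, \eqref{eq:means} gives $\norm{\hat g(\eta_0)}^2_{K(\eta_0)^{-1}}\leq n^{3/2}$ and $p_{\bar K}\leq np_{K(\eta_0)}$. Apply \eqref{eq:id} to $K^-_{\rho_0}$ and $K(\eta_0)$ in both orders. This gives
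\begin{equation}
\begin{split}
\norm{\hat g(\eta_0)-\Sigma^-_{\rho_0}b}^2_{\Sigma(\eta_0)^{-1}}&\leq b^\top(\Sigma(\eta_0)-\Sigma^-_{\rho_0})b\\
&\leq Cn^{3/2}.
\end{split}
\label{eq:up}
\end{equation}
Lemma~\ref{lm:id} also gives $b^\top(\bar\Sigma-\Sigma(\eta_0))b\leq\ell_n+Cn$. Since $\Sigma^-_{\rho_2}\preceq\bar\Sigma$, the inequality
\[
b^\top(\Sigma^-_{\rho_2}-\Sigma^-_\rho)b\leq\ell_n+C'n^{3/2}
\]
holds at $\rho=\rho_0$ for a fixed constant $C'$. It always holds at $\rho_2$. Let $\hat\rho$ be the smallest point of $[\rho_1,\rho_2]$ at which it holds, and set
\[
\tilde g=\tfrac12(\Sigma^-_{\rho_2}+\Sigma^-_{\hat\rho})b,\qquad Y=\Sigma^-_{\rho_2}-\Sigma^-_{\hat\rho}\preceq\Sigma(\eta_2).
\]
Since $\hat\rho\leq\rho_0$, we have $\Sigma^-_{\rho_0}b-\tilde g=Xb$ with $-Y/2\preceq X\preceq Y/2$. Hence $|\mathbf a^\top Xb|\leq\frac12\norm{\mathbf a}_Y\norm b_Y$. Together with \eqref{eq:up},
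\[
|\mathbf a^\top(\tilde g-\hat g(\eta_0))|\leq\left(\tfrac12\sqrt{\ell_n}+Cn^{3/4}\right)\sigma(\mathbf a)
\]
for all $\mathbf a$. Adding $\mu_{\delta/2}\sigma(\mathbf a)$ for the posterior error proves the upper bound for large $n$.
\end{proof}

\begin{rmk}
Inequality \eqref{eq:len} covers intervals with arbitrary data-dependent centers and widths. No choice of tuning rule or hyperprior avoids it while retaining coverage at both corners.
\end{rmk}

\section{Conclusions}
For stable Gaussian priors with hyperparameters in a compact rectangle, the cost of not knowing the hyperparameters under feedback is decided by the number of inputs. With one input, the worst-case posterior variance of \cite{YS} can be used with a bounded factor in every experiment. With several inputs, the optimal worst-case factor is linear in the model order. Tight bounds in that case must rely on properties of the experiment.

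The constants in Theorem~\ref{thm:one} have not been evaluated numerically, and those produced by the proof deteriorate as $\rho_2\to1$. Their true dependence on the damping remains open. The experiment in Theorem~\ref{thm:hide} is adversarial, and it is also open how closely ordinary multivariable adaptive controllers approach it.

\appendices

\section{Proof of Lemma~\ref{lm:B}}\label{ap:B}
We work over $\mathbb C$ and write $s_j(\cdot)$ for singular values. If $\norm A<1$, take $B=1$. Otherwise choose $j$ with $s_j(A)\geq1>s_{j+1}(A)$.

\emph{A singular value of order one.} Let $U$ contain the first $j$ left singular vectors of $A$, and let $F=(I-UU^*)A$, so $\norm F<1$. Let $a_0$ be an eigenvalue of $U^*TU$. If $\mathcal S$ denotes multiplication by $z$, then $TA=A\mathcal S$, and
\begin{align*}
(T-a_0)A={}&U(U^*TU-a_0)U^*A\\
&+UU^*(T-a_0)F+F(\mathcal S-a_0).
\end{align*}
The first term has rank less than $j$, so $s_j((T-a_0)A)\leq4$. On the other hand, $s_j((T-\theta^2)A)\geq\theta^2-\theta^4$. By continuity, there is $a$ with $|a|\leq\theta^2$ such that $A'=(T-a)A$ has a singular value $s\in[\theta^2-\theta^4,4]$.

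\emph{Its singular vector.} Take unit vectors with $A'\zeta=sw$ and $A'^*w=s\zeta$. Since $T$ is nilpotent, $\zeta$ is a polynomial. Let $\zeta^\#(z)=\overline{\zeta(1/\bar z)}$. For $k\geq0$, the coefficient of $z^{-k}$ in $f\zeta^\#$ is
\begin{equation}
\langle z^kf,\zeta\rangle=s^{-1}\langle T^kA'f,w\rangle.
\label{eq:coef}
\end{equation}
Taking $f=\zeta$ and writing $\chi_k=\langle T^kw,w\rangle$ gives
\[
\chi:=\zeta\zeta^\#=1+\sum_{k\geq1}(\chi_kz^{-k}+\bar\chi_kz^k).
\]
Thus $\operatorname{Re}\chi(z)$ is the average of $\operatorname{Re}\langle(I+X)(I-X)^{-1}w,w\rangle$ over the two matrices $X=T/z$ and $X=\bar zT$. With $w=(I-X)x$, each of these terms equals
\[
\norm x^2-\norm{Xx}^2\geq\frac{1-\norm X}{1+\norm X}.
\]
Hence $C^{-1}\leq|\chi|\leq C$ on $\theta^2\leq|z|\leq\theta^{-2}$, and $\zeta$ has no zeros there.

\emph{The Blaschke product.} Write $\zeta=\tilde BO$, where $\tilde B$ is the Blaschke product formed from the zeros of $\zeta$ in $|z|<\theta^2$. The polynomial $O$ has no zeros in the closed unit disk, and $|O|^2=\chi$ on its boundary. So $C^{-1}\leq|O|\leq C$ on the disk. Put
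\[
B=B_a\tilde B=(z-a)\zeta\varphi,\qquad\varphi=\frac1{(1-\bar az)O}.
\]
The Taylor coefficients of $\varphi$ are bounded by $C$, so $\norm{\varphi(T)}\leq C$. This gives $\norm{AB}=\norm{\varphi(T)A'\zeta}\leq C$.

Finally, $f/B=f\zeta^\#\cdot O/(B_a\chi)$, and the second factor is bounded on $\theta\leq|z|\leq1$. On a circle of radius $t\in[\theta,1]$, the nonnegative powers of $f\zeta^\#$ have root mean square at most $\norm{f\zeta^\#}_{(1)}\leq C\norm f$. By \eqref{eq:coef}, the negative powers contribute at most $C\sum_k\theta^{3k}\norm{Af}$. This proves \eqref{eq:B}.

\section{Proof of Theorem~\ref{thm:one}}\label{ap:one}
Let $Z$ be the $N\times N$ delay matrix. Then $\Phi q=q(Z)u$, which also defines $\Phi$ on sequences longer than $n$. The subscript $0$ on $K,\Sigma,\Psi,R,\hat g$ refers to $\eta_0$. Let $D=\diag(\sqrt{c_0}\rho_0^l)$ and $A=\Phi D$. The constants $C$ below do not depend on $M_0$ or $C_1$, which are taken sufficiently large.

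Each $B\in\mathcal B_m$ satisfies $|B|\leq e^{-m/C}$ on $|z|=\theta$. In the setting of Lemma~\ref{lm:B}, it follows that
\begin{equation}
\norm f_{(\theta)}\leq Ce^{-m/C}(\norm f+\norm{f(T)u}).
\label{eq:small}
\end{equation}

\emph{Step 1: late lags can be replaced by early ones.} We claim that for each $l<n$, and for each $l\geq0$ if $M<n$, there is a real sequence $d_l$, supported on lags at most $\min\{l,CM\}$, with
\begin{equation}
\norm{d_l}+\norm{\Phi(\mathbf e_l-d_l)}\leq e^{CM}\theta^{-3l}.
\label{eq:d}
\end{equation}
If $M=n$, take $d_l=\mathbf e_l$. Otherwise, apply Lemma~\ref{lm:B} with $T=\rho_2Z$. Suppose $\norm q_{\bar\Sigma^{-1}}\leq1$. Then \eqref{eq:small} with $f_l=\rho_2^{-l}q_l$ gives $|q_l|\leq C\theta^{3l}e^{-m/C}$. The maximum of $q_l^2$ over such $q$ is $\bar\Sigma_{l,l}$. So $e^{-M}\tr\bar K\leq\tr\bar\Sigma\leq Ce^{-m/C}$, and $m\leq CM$.

Let $P$ be the monic polynomial with the zeros of $B$, and divide: $z^l=Pf+\varrho$ with $\deg\varrho<m$. On $|z|>\theta^2$, the functions $f$ and $\varrho/P$ are the nonnegative and negative parts of the Laurent series of $z^l/P$. Both have root mean square at most $C^m\theta^l$ on $|z|=\theta$. Hence $\norm\varrho+\norm{f(T)}\leq C^{m+1}\theta^l$. Also $\norm{P(T)u}\leq2^m\norm{B(T)u}\leq2^mC$. The real parts of the coefficients of $\rho_2^{-l}\varrho(\rho_2z)$ therefore satisfy \eqref{eq:d}.

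For $\tilde d_l=\sqrt{c_0}\rho_0^lD^{-1}d_l$, this becomes
\begin{equation}
\norm{\tilde d_l}+\norm{A(\mathbf e_l-\tilde d_l)}\leq e^{CM}\theta^l.
\label{eq:dt}
\end{equation}
A second consequence is that, for all $k\geq0$,
\begin{equation}
\ln\det(I+e^k\Phi\bar K\Phi^\top)\leq\ln\det\Psi_0+C(M+k)^2.
\label{eq:det}
\end{equation}
To see this, let $L=\lceil C(M+k)\rceil$ and split $\Phi\mathbf e_l=\Phi d_l+\Phi(\mathbf e_l-d_l)$ for $L\leq l<n$. Since $\bar K_{l,l}=\kappa c_2\theta^{8l}$, \eqref{eq:d} gives
\[
e^k\Phi\bar K\Phi^\top\preceq Ce^k\Phi\Pi_L\Phi^\top+X,
\]
where $\Pi_L$ acts on $\mathbb R^n$, $X\succeq0$, and $\tr X\leq2$. Dropping $X$ lowers the log-determinant by at most $2$. The other term has rank at most $L$, and $\Pi_L\preceq e^{CL}K_0$. This proves \eqref{eq:det}.

\emph{Step 2: the good event.} Let $\xi=DK_0^{-1}g\sim\mathcal N(0,R_0^{-1})$, with posterior mean $\hat\xi=DK_0^{-1}\hat g_0$. For a function $f$ on the unit circle with Fourier coefficients $f_l$, let $\Lambda(f)=\sum_{0\leq l<n}f_l\hat\xi_l$. Each of the following has probability at least $1-\delta'/4$.
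\begin{enumerate}
\item[(a)] $p_{\bar K}\leq Cp_{K_0}$, and $p_{e^kK_0}\leq Ck^2p_{K_0}$ for all integers $k\geq1$.
\item[(b)] $\norm{g-\hat g_0}^2\leq C\tr\Sigma_0$.
\item[(c)] For every power of two $J\leq n/3$, the root mean squares of $D^{-1}g$ over the lags $[0,J)$ and $[2J,3J)$ are within $C\epsilon_J$ of one.
\item[(d)] For every $j\geq2$, $\norm{\Pi_j\hat\xi}\leq C\sqrt j$, and $|\Lambda(z^kB)|\leq C\ln j$ for all $|k|\leq j$, $m\leq j$, $B\in\mathcal B_m$.
\end{enumerate}
Statements (a) and (b) follow from Markov's inequality. For (c), Gaussian concentration \cite{BLM} bounds the failure probability at $J$ by $4(e\min\{J,n/J\})^{-C'}$, where $C'$ can be made arbitrarily large. The sum over powers of two is small, uniformly in $n$.

For (d), note that on the unit circle
\[
z^kB=z^{k+m}\exp\Big(2\mathrm i\operatorname{Im}\sum_{l\geq1}\tau_lz^l\Big),\quad|\tau_l|\leq j\theta^{2l},
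\]
where $l\tau_l$ is the sum of the conjugated $l$-th powers of the zeros. Keeping $C\ln(j/\varepsilon)$ coefficients and rounding them gives a uniform $\varepsilon$-net of log-cardinality at most $C\ln^2(j/\varepsilon)$, for $\varepsilon\leq1$. With $\xi$ in place of $\hat\xi$, Dudley's entropy bound \cite{BLM} shows that the supremum of $|\Lambda(z^kB)|$ has mean at most $C\ln j$. Also $\EE\norm{\Pi_j\xi}\leq\sqrt{\kappa j}$.

Let $H(\hat\xi)$ be the smallest constant for which (d) holds. Gaussian concentration and a union bound over $j$ give $\EE H(\xi)\leq C$. As $H$ is convex, Jensen's inequality gives $\EE H(\hat\xi)\leq\EE H(\xi)$ in every experiment. Markov's inequality proves (d).

From now on, assume (a)--(d).

\emph{Step 3: consequences of (a).} Combining (a), \eqref{eq:id}, and \eqref{eq:det} with $k=0$ proves statement 1). The same argument for $K'=e^kK_0$, together with \eqref{eq:h}, gives $\norm{K_0^{-1}\hat g_0}_{\Sigma_{K'}}\leq C(M+k)$. Hence, for all $f\in\mathbb C^n$ and integers $k\geq1$,
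\begin{equation}
|\Lambda(f)|\leq C(M+k)\left(\norm{Af}+e^{-k/2}\norm f\right).
\label{eq:weak}
\end{equation}
Take $f=\mathbf e_l-\tilde d_l$ and $k=l$, and bound $\Lambda(\tilde d_l)$ by \eqref{eq:dt} and (d). This gives $|\hat\xi_l|\leq e^{-l/C}$ for $l\geq CM$. Assume $M\geq M_0$ from here on. Using (d) for the earlier lags,
\begin{equation}
\sum_le^{2l/M}\hat\xi_l^2\leq CM.
\label{eq:xi}
\end{equation}

\emph{Step 4: the hyperparameter set.} Write $\epsilon=\epsilon_J$. Then $M^{-1/2}\leq\epsilon\leq C\sqrt{(\ln M)/M}$. By statement 1) and (b),
\[
\norm{\bar g-g}\leq CM(\tr\bar\Sigma)^{1/2}\leq CMe^{-M/2}.
\]
Since $\rho_1^{-3J}\leq e^{M/4}$, we get $\norm{\Pi_{3J}D^{-1}(\bar g-g)}\leq C$. By (c), $\eta_0\in\hat\HH$ for a suitable $C_0$.

For $\eta\in\hat\HH$, define $\alpha,\beta$ by $\sqrt c\rho^l=e^{\alpha+\beta l}\sqrt{c_0}\rho_0^l$. The ratio $Q_i(\eta)/Q_i(\eta_0)$ is a weighted mean of $e^{-2(\alpha+\beta l)}$ over block $i$. So $|\alpha+\beta l|\leq C\epsilon$ at one real point of $[0,J]$ and at one of $[2J,3J]$. Therefore
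\begin{equation}
|\alpha|+M|\beta|\leq C\epsilon,
\label{eq:ab}
\end{equation}
which gives the stated accuracy. For large $M_0$, we also have $|\alpha|\leq1$ and $|\beta|\leq1/(4M)$.

\emph{Step 5: the shift of the estimate.} Let $W=\diag(e^{-\alpha-\beta l})$, so that $DK(\eta)^{-1}D=WR_\rho^{-1}W$. Let $\Delta_\eta=\norm{\hat g(\eta)-\hat g_0}_{\Sigma(\eta)^{-1}}$. By \eqref{eq:h} and duality,
\[
\Delta_\eta=f^\top(I-WR_\rho^{-1}WR_0)\hat\xi
\]
for some $f\in\mathbb R^n$ with $\norm{Df}_{\Sigma(\eta)^{-1}}\leq1$. In particular, $\norm{Wf}\leq\sqrt\kappa$ and $\norm{Af}\leq1$. By \eqref{eq:ass},
\[
\norm{WR_0W^{-1}-R_\rho}\leq\sum_k|e^{-\beta k}r_{\rho_0}(k)-r_\rho(k)|\leq C|\beta|.
\]
So $WR_\rho^{-1}WR_0=W(I+X)W$ with $\norm X\leq C|\beta|$. By \eqref{eq:xi}, the term with $X$ contributes at most $C\epsilon/\sqrt M$. The diagonal entries of $I-W^2$ equal $2(\alpha+\beta l)$ up to an error of at most $C\epsilon^2(1+l/M)^2e^{l/(2M)}$. Using \eqref{eq:xi} and \eqref{eq:ab},
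\begin{equation}
\Delta_\eta\leq C\epsilon\,\Theta(f)+C\epsilon^2\sqrt M,
\label{eq:lin}
\end{equation}
where $\Theta(f)=|\Lambda(f)|+|\Lambda(zf')|/M$ and $f'$ is the derivative of $f(z)$. The Cauchy--Schwarz inequality and \eqref{eq:xi} give $\Theta(f)\leq C\sqrt M$. Thus $\Delta_\eta\leq C\sqrt{\ln(en/J)}$. If $n<C_1M$, this is at most a constant $C_2$.

\emph{Step 6: the case $n\geq C_1M$.} By \eqref{eq:lin}, it suffices to prove
\begin{equation}
\Theta(f)\leq C(\ln M)^{3/2}.
\label{eq:Theta}
\end{equation}
We first extend \eqref{eq:weak} to any square-summable $\varphi=(\varphi_l)_{l\geq0}$. Apply it with $k=2M$ to $\Pi_n\varphi+\sum_{l\geq n}\varphi_l\tilde d_l\in\mathbb C^n$. For large $C_1$, \eqref{eq:dt} and \eqref{eq:xi} give
\begin{equation}
|\Lambda(\varphi)|\leq CM\left(\norm{A\varphi}+e^{-M}\norm\varphi\right).
\label{eq:weak2}
\end{equation}

Next, let $L=\lceil CM\rceil$ with $C$ large, and replace $f$ by $\Pi_Lf+\sum_{l\geq L}f_l\tilde d_l$. Since $|f_l|\leq Ce^{l/(4M)}$, \eqref{eq:dt} and the decay of $\hat\xi_l$ show that $\Theta(f)$ changes by at most $C$. The new $f$ satisfies $\deg f\leq L$ and $\norm f+\norm{Af}\leq C$.

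Apply Lemma~\ref{lm:B} to $T=\rho_0Z$ and the vector $\sqrt{c_0}u$, for which the operator is $A$. This gives $B\in\mathcal B_m$. Inserting $z^L-\tilde d_L$ into \eqref{eq:small} yields $\theta^L\leq Ce^{-m/C}$, so $m\leq CM$. Consider
\[
\psi^{(0)}=\frac fB,\quad\psi^{(1)}=\frac{zf'}{MB}=\frac zM\Big((\psi^{(0)})'+\psi^{(0)}\frac{B'}B\Big).
\]
Both have bounded root mean square on $|z|=1$, because $\deg f\leq L$. The same holds on $|z|=\sqrt\theta$. Indeed, \eqref{eq:B} at the radii $\theta$ and $1$ bounds $\psi^{(0)}$ and its derivative on that circle, where also $|B'/B|\leq Cm$. So the Laurent coefficients of either function $\psi$ satisfy $\sum_k|\psi_k|^2\leq C$ and $|\psi_{-k}|\leq C\theta^{k/2}$ for $k\geq0$.

Choose $k_0=\lceil C\ln M\rceil$ with $\theta^{k_0/2}\leq1/M$, and split the series of $\psi$ in $\Lambda(B\psi)$ into three parts.
\begin{itemize}
\item The powers $k<-k_0$ contribute at most $C\norm{\hat\xi}\theta^{k_0/2}\leq C$.
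\item The powers $|k|\leq k_0$ contribute at most $C\sqrt{k_0}\ln M$, by (d).
\item The remaining part $\psi_+$ satisfies $\norm{A(B\psi_+)}\leq\norm{\psi_+(T)}\norm{AB}\leq C\theta^{4k_0}$. It contributes at most $C$, by \eqref{eq:weak2}.
\end{itemize}
Since $\Theta(f)=|\Lambda(B\psi^{(0)})|+|\Lambda(B\psi^{(1)})|$, this proves \eqref{eq:Theta} and completes the proof of Theorem~\ref{thm:one}.

\end{document}
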